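\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dd}{\,d}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dv}{div}

\title[Marginals of Symmetric Convex Bodies]
{The Exact Order of Gaussian Approximation for Typical Marginals of Isotropic Symmetric Convex Bodies}
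\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be uniformly distributed on an origin-symmetric convex body in
$\R^n$, normalized to have identity covariance. We prove that, in most
directions, the marginal density of $X$ has the same first-order correction
to the Gaussian density as the marginal of a Euclidean ball, multiplied by a
factor between $1/4$ and $1$. The total variation error in the central limit
theorem is therefore of order exactly $n^{-1}$ for every such body. For all
$1\le m\le n$, a random $m$-dimensional marginal has expected error at least
$cm/n$. Hence no symmetric convex body improves on the rate known for the
ball.

The main step is the inequality $\Var(|X|^2)\le 3n/2$, which is below the
Gaussian value $2n$. We derive it from a bound on a Stein kernel of an even
log-concave measure, obtained by expanding the Brenier map from the Gaussian
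measure in Hermite polynomials.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

The central limit problem for convex bodies asks how closely the volumes of
parallel sections follow a Gaussian profile. Let $K\subset\R^n$ be a convex
body and let $X$ be uniformly distributed on $K$. We call $X$, or $K$,
\emph{isotropic} if $X$ has mean zero and identity covariance. We call $K$
\emph{symmetric} if $K=-K$. For an $m$-dimensional subspace $U$, the
projection of $X$ onto $U$ has density
\[
p_U(x)=\frac{\lambda_{n-m}\bigl(K\cap(x+U^\perp)\bigr)}{\lambda_n(K)},
\qquad x\in U,
\]
where $\lambda_k$ is $k$-dimensional volume. We write $p_\theta$ for the
density of $\inner X\theta$, $\theta\in S^{n-1}$. The standard Gaussian
densities on $\R$ and on $U$ are denoted by $\varphi$ and $\varphi_U$, and
$\dTV(p,q)=\frac12\|p-q\|_{L^1}$.

The problem was posed by Anttila, Ball, and Perissinaki \cite{ABP} and by
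Brehm and Voigt \cite{BV}. Klartag \cite{K07} proved that, for isotropic $K$
in high dimension, $p_\theta$ is close to $\varphi$ for most $\theta$.
Following the thin-shell theorem of Klartag and Lehec \cite{KL}, the error in
a typical direction has been bounded by $C/n$. This is due to Hu \cite{Hu} for
the Wasserstein distance $W_1$ and to Klartag \cite{K26} for the Kolmogorov
distance. Both bounds are optimal in the worst case, as shown by product
measures. Related two-sided estimates for randomized sums are given by
Bobkov, Chistyakov, and G\"otze \cite{BCG}.

For the isotropic Euclidean ball, Brehm and Voigt \cite[Theorem~3.1]{BV}
proved
\begin{equation}\label{eq:BV}
\dTV(p_U,\varphi_U)\le C\frac mn,\qquad 1\le m\le n-4.
\end{equation}
Chen and Huang \cite{CH} showed that this order is sharp when $m=1$. With
$\He_k$ denoting the probabilists' Hermite polynomials, they proved that the
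marginal of the ball satisfies
\begin{equation}\label{eq:CH}
n(p_\theta-\varphi)\longrightarrow\widehat Q:=-\tfrac14\He_4\varphi
\quad\text{in }L^1(\R),
\qquad
n\,\dTV(p_\theta,\varphi)\longrightarrow\widehat C_{\rm TV},
\end{equation}
where $\widehat C_{\rm TV}=\frac12\|\widehat Q\|_{L^1}\approx0.350075$.

These lower bounds concern particular examples. They leave open whether some
other body has all its marginals much closer to Gaussian than the ball does.
Log-concavity alone cannot exclude this, since the Gaussian measure is
log-concave. Nor can one exclude it by looking at a single direction. Indeed,
with $N=n-1$, the body of revolution with radius $e^{-t^2/(2N)}$ at height
$t\in[-\sqrt N,\sqrt N]$ is symmetric and convex, and its axial marginal is
within $e^{-N/2}$ of $\varphi$ in total variation.

In this paper, we show that every symmetric convex body behaves like the
ball, up to a bounded positive factor. For a symmetric isotropic convex body
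$K$, put
\[
c_K:=1-\frac{\Var(|X|^2)}{2n}.
\]
Theorems~\ref{thm:variance} and~\ref{thm:main} give
\begin{equation}\label{eq:intro-main}
\int_{S^{n-1}}\bigl\|n(p_\theta-\varphi)-c_K\widehat Q\bigr\|_{L^1}
\dd\sigma(\theta)\le\varepsilon_n,
\qquad \frac14\le c_K\le1.
\end{equation}
Here $\sigma$ is the uniform probability measure on the sphere, and
$\varepsilon_n\to0$ does not depend on $K$. Thus, outside a set of directions
of measure $o(1)$,
\[
\tfrac14\widehat C_{\rm TV}-o(1)\le n\,\dTV(p_\theta,\varphi)
\le\widehat C_{\rm TV}+o(1).
\]
The order $n^{-1}$ cannot be improved by changing the mean or the variance of
the approximating Gaussian; see Corollary~\ref{cor:consequences}. For
marginals of higher dimension, Theorem~\ref{thm:m-dim} shows that a uniformly
random $m$-dimensional subspace $U$ satisfies
\begin{equation}\label{eq:intro-m}
\E_U\,\dTV(p_U,\varphi_U)\ge c\,\frac mn,\qquad 1\le m\le n.
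\end{equation}
So the rate in \eqref{eq:BV} is the best that a symmetric convex body can
have, for every $m$.

The expansion in \eqref{eq:intro-main} is obtained by refining the methods of
\cite{BCG,Hu,K26}. The main difficulty is to show that its coefficient stays
away from zero. This amounts to the inequality
\begin{equation}\label{eq:intro-var}
\Var(|X|^2)\le\tfrac32\,n
\end{equation}
for symmetric isotropic bodies. What matters is that the constant is smaller
than $2$, the value for a Gaussian vector. Chen and Klartag \cite{CK} found
the sharp bounds without symmetry: $8n$ for isotropic log-concave measures
and $(4-o(1))n$ for isotropic convex bodies. These bounds allow $c_K$ to
vanish or to be negative. Inequality \eqref{eq:intro-var} also implies that
the squares of the coordinates of $X$ are negatively correlated on average
over orthonormal bases, a property considered by Alonso-Guti\'errez and
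Bastero \cite{AB}. In the standard basis, negative correlation of squares is
known for special classes such as $\ell_p^n$-balls \cite{ABP} and generalized
Orlicz balls \cite{W}.

The proof of \eqref{eq:intro-var} starts from the twice differentiated
Monge--Amp\`ere equation, as in the work of Caffarelli \cite{Caf} and
Kolesnikov \cite{Kol}. Chen and Klartag \cite{CK} combined this equation for
the moment map with the symmetry of third derivatives. Kipp and Milman
\cite{KM} used a variant with a Gaussian source to give a simple proof of the
slicing theorem. We also take a Gaussian source, and Section~\ref{sec:transport}
follows the method of these papers. For us, the advantage of this source is
that its Poincar\'e constant is halved on even functions, the kind of gain used
by Cordero-Erausquin, Fradelizi, and Maurey \cite{CFM}. The disadvantage is
that the Hessian of the potential is no longer a Stein kernel. The kernel
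supplied by the formula of Chatterjee \cite{Cha} and Nourdin and Peccati
\cite{NP} is a product of two matrix fields that need not commute. The new
part of the argument is the estimate of this product in
Section~\ref{sec:stein}.

Section~\ref{sec:transport} proves three integral inequalities for the
Brenier map. Section~\ref{sec:stein} uses them to bound a Stein kernel of an
even log-concave measure. Section~\ref{sec:expansion} derives the first-order
expansion for typical marginals of such a measure.
Section~\ref{sec:bodies} specializes to convex bodies and proves
\eqref{eq:intro-main}--\eqref{eq:intro-var}. Throughout, $c$ and $C$ denote
positive absolute constants, and $|\cdot|$ is the Euclidean norm of a vector,
matrix, or tensor.

\section{Gaussian transport and Hessian estimates}\label{sec:transport}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let
$Z\sim\gamma$. Expectations of functions of $z\in\R^n$ are taken under
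$\gamma$. For $n\times n$ matrix fields $F,F'$, set
\[
\tau(F):=\frac1n\E\tr F,\qquad
\inner F{F'}:=\tau(F^{\mathsf T}F'),\qquad
\cE(F,F'):=\sum_{k=1}^n\inner{\partial_kF}{\partial_kF'}.
\]
We also write $\|F\|^2=\inner FF$, $\cE(F)=\cE(F,F)$, and $F^\circ=F-\E F$.

Call a probability measure $\mu=e^{-V}dx$ \emph{regular} if $V$ is smooth and
$\varepsilon I\le\nabla^2V\le\varepsilon^{-1}I$ for some $\varepsilon>0$. Fix
such a measure. Let $T=\nabla\psi$ be the Brenier map from $\gamma$ to $\mu$,
and put $H:=\nabla^2\psi$. Caffarelli's contraction theorem \cite{Caf},
applied to $T$ and to $T^{-1}$, gives
\begin{equation}\label{eq:caffarelli}
\varepsilon^{1/2}I\le H\le\varepsilon^{-1/2}I,
\end{equation}
and $\psi$ is smooth by interior regularity for the Monge--Amp\`ere equation;
see also \cite[Section~2]{KM}. The number $\varepsilon$ will not appear in the
final estimates. Subscripts on scalar functions denote derivatives, and
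$(\psi^{ab})=H^{-1}$. Define
\[
Lf:=\sum_{a,b}\psi^{ab}f_{ab}-\sum_aV_a(T)f_a,
\qquad
\Lambda_{kl}:=\tr\bigl(H^{-1}\partial_kH\,H^{-1}\partial_lH\bigr).
\]

\begin{lemma}\label{lem:MA}
If $f,g$ are smooth and $f$ has compact support, then
$\E[fLg]=-\E\sum_{a,b}\psi^{ab}f_ag_b$. Moreover, with $L$ acting entrywise,
\begin{equation}\label{eq:LH}
LH\ge\Lambda-I
\end{equation}
in the order of symmetric matrices.
\end{lemma}

\begin{proof}
The change of variables formula reads
$\log\det H=V(T)-|z|^2/2-\frac n2\log(2\pi)$. Differentiating once and using
the symmetry of $\psi_{abc}$ gives
\[
\sum_a\bigl(\partial_a\psi^{ab}-z_a\psi^{ab}\bigr)=-V_b(T).
\]
The first assertion follows by Gaussian integration by parts. Differentiating
twice gives $LH=\Lambda+H\,\nabla^2V(T)\,H-I$, and $\nabla^2V\ge0$.
\end{proof}

\begin{proposition}\label{prop:energy}
The entries of $H$ belong to $W^{1,2}(\gamma)$, and
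\begin{equation}\label{eq:energy}
\cE(H)\le\tfrac13\tau(H^2),\qquad
\cE(H,H^2)\le\tfrac12\tau(H^3),\qquad
\cE(H^2)\le\tfrac45\tau(H^4).
\end{equation}
\end{proposition}

\begin{proof}
For $p\in\{2,3,4\}$, put
\[
J_p:=\tr(H^p\Lambda)+\sum_{a,b}\psi^{ab}\tr\bigl(\partial_a(H^p)\,\partial_bH\bigr).
\]
At a given point, choose orthonormal coordinates in which $H$ is diagonal,
with entries $h_1,\dots,h_n>0$. Then
\begin{equation}\label{eq:Jp}
J_p=\sum_{i,j,k}\psi_{ijk}^2
\left(\frac{h_k^p}{h_ih_j}+\frac1{h_k}\sum_{l=0}^{p-1}h_i^lh_j^{p-1-l}\right).
\end{equation}
By \eqref{eq:caffarelli}, $J_p$ is at least a positive constant, depending on
$\varepsilon$, times $\sum\psi_{ijk}^2$.

Let $0\le\chi_R\le1$ be a smooth compactly supported function with $\chi_R=1$
on $\{|z|\le R\}$ and $|\nabla\chi_R|\le1/R$. Pair \eqref{eq:LH} with the
positive semidefinite matrix $\chi_R^2H^p$ and integrate by parts. The term
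containing $\nabla\chi_R$ is bounded by the Cauchy--Schwarz inequality, and we
obtain
\[
\E[\chi_R^2J_p]\le\E\tr(H^p)
+\frac{C_{n,\varepsilon}}R\bigl(\E[\chi_R^2J_p]\bigr)^{1/2}.
\]
Letting $R\to\infty$ gives $\E J_p\le\E\tr(H^p)$. In particular,
$H\in W^{1,2}(\gamma)$.

Let $[a,b,c]$ be the average of $h_i^ah_j^bh_k^c$ over the six permutations of
$(h_i,h_j,h_k)$. Since $\psi_{ijk}$ is symmetric, its coefficient in
\eqref{eq:Jp} may be averaged over these permutations. Muirhead's inequality
bounds the resulting coefficients as follows:
\begin{align*}
p=2:&\qquad [2,-1,-1]+2[1,0,-1]\ge3,\\
p=3:&\qquad [3,-1,-1]+2[2,0,-1]+[1,1,-1]\ge4[1,0,0],\\
p=4:&\qquad [4,-1,-1]+2[3,0,-1]+2[2,1,-1]\ge5[2,0,0].
\end{align*}
On the other hand, $\partial_k(H^2)_{ij}=(h_i+h_j)\psi_{ijk}$. The average of
$h_i+h_j$ is $2[1,0,0]$, and that of $(h_i+h_j)^2$ is at most $4[2,0,0]$.
Therefore
\[
J_2\ge3\sum_k|\partial_kH|^2,\qquad
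J_3\ge2\sum_k\tr\bigl(\partial_kH\,\partial_k(H^2)\bigr),\qquad
J_4\ge\frac54\sum_k|\partial_k(H^2)|^2.
\]
Taking expectations proves \eqref{eq:energy}.
\end{proof}

\section{A Stein kernel for even log-concave measures}\label{sec:stein}

Until Theorem~\ref{thm:stein}, assume that $\mu$ is regular, even, and
isotropic. By uniqueness of the Brenier map, $T$ is odd and $H$ is even.

\subsection{The Hermite expansion and the kernel}

The operator $\cN=-\Delta+z\cdot\nabla$ acts as multiplication by $k$ on
Hermite polynomials of degree $k$. If $F=\sum_kF_k$ is the Hermite expansion
of a matrix field in $W^{1,2}(\gamma)$, then $\cE(F)=\sum_kk\|F_k\|^2$. Only
even degrees occur in an even field, so
\begin{equation}\label{eq:even-poincare}
\cE(F)\ge2\|F^\circ\|^2\qquad\text{if $F$ is even}.
\end{equation}
In the rest of this section, sums over $k$ run over $k=2,4,6,\dots$. Put
$A:=\E H$, and write
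\[
H=A+\sum_kH_k,\qquad
G:=(1+\cN)^{-1}H=A+\sum_k\frac{H_k}{k+1},\qquad
S:=GH.
\]
Mehler's formula gives
$G(z)=\int_0^1\E H(\rho z+\sqrt{1-\rho^2}\,Z)\dd\rho$. Thus $G$ is symmetric,
even, and bounded. It lies in the domain of $\cN$, and its powers lie in
$W^{1,2}(\gamma)$.

\begin{lemma}\label{lem:kernel}
For every smooth Lipschitz map $u:\R^n\to\R^n$, with
$Du=(\partial_ju_i)_{ij}$,
\begin{equation}\label{eq:kernel}
\E\,[T\cdot u(T)]=\E\tr\bigl(S^{\mathsf T}Du(T)\bigr).
\end{equation}
In particular, $\E S=I$.
\end{lemma}

\begin{proof}
Since $\E T=0$ and differentiation lowers the Hermite degree by one, the
derivative of $\cN^{-1}T$ is $G$. Hence
$\E[T_if]=\E\sum_aG_{ia}\partial_af$ for $f\in W^{1,2}(\gamma)$. Take
$f=u_i\circ T$ and sum over $i$. For linear $u$, isotropy gives $\E S=I$.
\end{proof}

Set $B_k:=\E[H_k^2]/(k+1)\ge0$ and $b_k:=\tau(B_k)$, and define
\[
P:=\sum_kB_k,\qquad D:=\sum_k\frac k{k+1}B_k,\qquad M:=\E[H^2].
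\]
By orthogonality, $\E S=A^2+P$. Therefore
\begin{equation}\label{eq:means}
A^2=I-P,\qquad M=I+\sum_kkB_k\ge I,\qquad \E[G^2]=I-D.
\end{equation}

\begin{lemma}\label{lem:coefficients}
One has
\begin{equation}\label{eq:coefficients}
\sum_kk(3k+2)\,b_k\le1.
\end{equation}
Consequently, $\tau(D)\le\frac1{24}$ and $\tau(M-D)\le1+\frac1{12}$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:energy} reads
$3\sum k(k+1)b_k\le1+\sum kb_k$, which is \eqref{eq:coefficients}. Next,
\[
\tau(D)=\sum_k\frac k{k+1}b_k,\qquad
\tau(M-D)-1=\sum_k\frac{k^2}{k+1}b_k.
\]
For $k\ge2$, we have $(k+1)(3k+2)\ge12k\ge24$. The two bounds now follow from
\eqref{eq:coefficients}.
\end{proof}

\subsection{Fourth-order estimates}

Put
\[
w:=\|(H^2)^\circ\|,\qquad r:=\|(G^2)^\circ\|,\qquad s:=\|S-I\|.
\]
A direct use of the last inequality in \eqref{eq:energy} bounds $w$ in terms
of $\tau(M^2)$. This quantity is not controlled by
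Lemma~\ref{lem:coefficients}, because $M$ need not be a multiple of the
identity. We cancel it by adding a multiple of $H$ to $H^2$ and using the
positivity of $H$.

\begin{lemma}\label{lem:w}
One has $w^2\le137/144$.
\end{lemma}

\begin{proof}
Let $v:=\|H^\circ\|^2=\sum(k+1)b_k$ and $y:=\inner{H^\circ}{(H^2)^\circ}$.
Then
\[
\tau(H^2)=\tau(A^2)+v,\qquad
\tau(H^3)=\tau(AM)+y,\qquad
\tau(H^4)=\tau(M^2)+w^2.
\]
For $t\ge0$, inequalities \eqref{eq:even-poincare} and \eqref{eq:energy} give
\[
2(w^2+2ty+t^2v)\le\cE(H^2+tH)
\le\frac45\tau(H^4)+t\,\tau(H^3)+\frac{t^2}3\tau(H^2).
\]
With $t=4/15$, this becomes
\begin{equation}\label{eq:w-first}
\frac65w^2\le\frac45\bigl(\tau(M^2)-y\bigr)+\frac4{15}\tau(AM)
+\frac{16}{675}\bigl(\tau(A^2)-5v\bigr).
\end{equation}

The matrix $A$ is positive definite, so $A=(I-P)^{1/2}$. Hence $A\le I-P/2$
and $A^{-1}\ge I+P/2$. Since $H\ge0$,
\[
0\le\E\bigl[(H-A^{-1}M)^{\mathsf T}H(H-A^{-1}M)\bigr]=\E[H^3]-MA^{-1}M.
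\]
Taking traces, and using $M\ge I$ and $M^2\ge I$, we obtain
\[
\tau(AM)+y\ge\tau(M^2)+\tfrac12\tau(P),
\qquad
\tau(AM)\le\tau(M)-\tfrac12\tau(P).
\]
Substitution in \eqref{eq:w-first} gives
\begin{align*}
\frac65w^2
&\le-\frac25\tau(P)+\frac{16}{15}\Bigl(\tau(M)-\frac12\tau(P)\Bigr)
+\frac{16}{675}\bigl(1-\tau(P)-5v\bigr)\\
&=\frac1{675}\Bigl(736+\sum_k(640k-726)\,b_k\Bigr).
\end{align*}
The ratio $(640k-726)/(k(3k+2))$ equals $277/8$ for $k=2$ and $131/4$ for
$k=4$. It is at most $640/20=32$ for $k\ge6$. By \eqref{eq:coefficients},
\[
\frac65w^2\le\frac{736+277/8}{675}=\frac{137}{120}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rs}
One has
\begin{equation}\label{eq:rs}
s^2\le\frac1{12}+wr,\qquad \frac52r^2\le rs+\frac1{25}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E S=I$,
\[
1+s^2=\tau(H^2G^2)=\tau\bigl(M(I-D)\bigr)+\inner{(H^2)^\circ}{(G^2)^\circ}.
\]
We have $\tau(MD)\ge\tau(D)$ because $M\ge I$ and $D\ge0$. The first
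inequality follows from Lemma~\ref{lem:coefficients} and the Cauchy--Schwarz
inequality.

For the second, pair the equation $H=G+\cN G$ with $G^3$. This gives
\[
\tau(G^3H)=\tau(G^4)+\cE(G^3,G).
\]
At a given point, diagonalize $G$, with eigenvalues $g_i$. For each $a$,
\begin{align*}
\tr\bigl(\partial_a(G^3)\,\partial_aG\bigr)
&=\sum_{i,j}(g_i^2+g_ig_j+g_j^2)(\partial_aG)_{ij}^2\\
&\ge\frac34\sum_{i,j}(g_i+g_j)^2(\partial_aG)_{ij}^2
=\frac34|\partial_a(G^2)|^2.
\end{align*}
Thus $\cE(G^3,G)\ge\frac32r^2$ by \eqref{eq:even-poincare}, and hence
\[
\tau(G^3H)\ge\tau\bigl((I-D)^2\bigr)+\tfrac52r^2.
\]
On the other hand, $\tau(G^3H)=\inner{G^2}S\le\tau(I-D)+rs$. Therefore
\[
\frac52r^2-rs\le\tau(D)-\tau(D^2)\le\tau(D)-\tau(D)^2
\le\frac{23}{576}<\frac1{25},
\]
where we used $0\le\tau(D)\le1/24$.
\end{proof}

\begin{proposition}\label{prop:s}
One has $\|S-I\|^2<3/8$.
\end{proposition}

\begin{proof}
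Suppose that $s^2\ge3/8$. Then $s^2-\frac1{12}\ge\frac79s^2$, so
\eqref{eq:rs} gives $wr\ge\frac79s^2$. By Lemma~\ref{lem:w},
\[
\frac{s^2}{r^2}\le\frac{81w^2}{49s^2}\le\frac{411}{98}<(2.05)^2,
\qquad
\frac1{r^2}\le\frac83\cdot\frac{411}{98}=\frac{548}{49}.
\]
Dividing the second inequality in \eqref{eq:rs} by $r^2$ now gives
\[
\frac52\le\frac sr+\frac1{25r^2}<2.05+\frac{548}{1225}<2.05+0.45,
\]
a contradiction.
\end{proof}

\subsection{General even log-concave measures}

\begin{theorem}\label{thm:stein}
Let $X$ be an isotropic random vector in $\R^n$ with an even log-concave
density. For every $u\in C_c^\infty(\R^n;\R^n)$,
\begin{align}
\bigl(\E[X\cdot u(X)-\dv u(X)]\bigr)^2&\le\frac{3n}8\,\E|Du(X)|^2,
\label{eq:stein}\\
\bigl(\E[X\cdot u(X)]\bigr)^2&\le\frac{11n}8\,\E|Du(X)|^2.
\label{eq:Hminus}
\end{align}
\end{theorem}

\begin{proof}
If the law of $X$ is regular, both inequalities follow from
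\eqref{eq:kernel}, Proposition~\ref{prop:s}, and the identity
$\|S\|^2=1+\|S-I\|^2$. In general, convolve the density of $X$ with the
Gaussian density of covariance $\delta I$, multiply by $e^{-\delta|x|^2/2}$,
and normalize. The new density is even, and the Hessian of its potential lies
between $\delta I$ and $(\delta+\delta^{-1})I$. As $\delta\to0$, these measures
converge weakly to the law of $X$, and their covariances converge to $I$.
Multiplying by the inverse square roots of the covariances gives regular even
isotropic measures with the same weak limit. All the integrands in
\eqref{eq:stein} and \eqref{eq:Hminus} are bounded and continuous, so the
inequalities pass to the limit.
\end{proof}

\begin{corollary}\label{cor:logconcave}
Under the same assumptions, $\Var(|X|^2)\le\frac{11}2n$.
\end{corollary}

\begin{proof}
Let $\|x_i\|_{H^{-1}}$ be the supremum of $\E[X_ig(X)]$ over
$g\in C_c^\infty(\R^n)$ with $\E|\nabla g(X)|^2\le1$. By \eqref{eq:Hminus},
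$\sum_i\|x_i\|_{H^{-1}}^2\le11n/8$. It remains to apply the inequality
$\Var(|X|^2)\le4\sum_i\|x_i\|_{H^{-1}}^2$ of Klartag \cite{K09} and Barthe and
Klartag \cite{BK}, which holds for centered log-concave vectors.
\end{proof}

For comparison, a product of two-sided exponential distributions gives
$\Var(|X|^2)=5n$.

\section{First-order Gaussian approximation}\label{sec:expansion}

In this section, $n\ge18$ and $X$ is an isotropic random vector in $\R^n$ with
an even log-concave density. Set
\[
q:=|X|^2-n,\qquad c_X:=1-\frac{\E q^2}{2n},\qquad
\bar p:=\int_{S^{n-1}}p_\theta\dd\sigma(\theta).
\]
We use the following known facts about an isotropic log-concave vector $Y$.
\begin{enumerate}
\item[(a)] If $f$ is a polynomial of degree at most two, then
$\|f(Y)\|_{L^{12}}\le C\|f(Y)\|_{L^2}$ \cite[Theorem~7]{CW}.
\item[(b)] In dimension $n$, one has
$\Var f(Y)\le C\log n\;\E|\nabla f(Y)|^2$ for smooth $f$ \cite{K23}.
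\item[(c)] In dimension $n\ge4$, one has $\E|Y|^{-2}\le C/n$
\cite[Lemma~3.2]{K26}.
\item[(d)] In dimension one, the density of $Y$ is at most $Ce^{-c|x|}$.
\end{enumerate}
By (a) and Corollary~\ref{cor:logconcave},
\begin{equation}\label{eq:q-moments}
\|q\|_{L^{12}}\le C\sqrt n.
\end{equation}
This bound holds in every dimension, and it applies also to $X=Z$.

\subsection{The averaged density}

\begin{lemma}\label{lem:average}
As $n\to\infty$, $\|n(\bar p-\varphi)-c_X\widehat Q\|_{L^1}\to0$, uniformly
in $X$.
\end{lemma}

\begin{proof}
Let $\Theta\sim\sigma$. The density of $\sqrt n\,\Theta_1$ is
$k_n(x)=a_n(1-x^2/n)_+^{(n-3)/2}$, where $a_n\to(2\pi)^{-1/2}$. For
$0\le j\le3$, direct differentiation gives
\begin{equation}\label{eq:kn}
|k_n^{(j)}(x)|\le C(1+|x|)^je^{-x^2/4},
\qquad k_n^{(j)}(x)\longrightarrow\varphi^{(j)}(x).
\end{equation}
For $t>0$, let $F_n(t)\in L^1(\R)$ be the density
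$x\mapsto t^{-1/2}k_n(t^{-1/2}x)$. By rotation invariance of $\sigma$,
\[
\bar p=\E F_n(|X|^2/n),\qquad \varphi=\E F_n(|Z|^2/n).
\]
By \eqref{eq:kn}, the first three derivatives of $F_n$ are bounded in $L^1$ on
$[1/2,3/2]$, uniformly in $n$. Since also $\|F_n(t)\|_{L^1}=1$, for all $t>0$
we have
\[
\bigl\|F_n(t)-F_n(1)-(t-1)F_n'(1)-\tfrac12(t-1)^2F_n''(1)\bigr\|_{L^1}
\le C|t-1|^3.
\]
Both $|X|^2/n$ and $|Z|^2/n$ have mean one. Their variances are $2(1-c_X)/n$
and $2/n$. Hence \eqref{eq:q-moments} gives
\[
\|n(\bar p-\varphi)+c_XF_n''(1)\|_{L^1}\le Cn^{-1/2}.
\]
By \eqref{eq:kn}, dominated convergence, and the heat equation, $F_n''(1)$
converges in $L^1$ to
\[
\partial_t^2\big|_{t=1}\,t^{-1/2}\varphi(t^{-1/2}x)
=\tfrac14\varphi^{(4)}(x)=-\widehat Q(x).
\]
Finally, $|c_X|\le7/4$ by Corollary~\ref{cor:logconcave}.
\end{proof}

\subsection{Dependence on the direction}

The next proof uses the kernel $|x-y|^{-1}$ and the sign of its Taylor
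remainder, as in \cite{K26}, and a comparison with a randomly rotated copy,
as in \cite{Hu}. We need an error of smaller order than $n^{-2}$, so the
fourth-order terms must also cancel.

\begin{lemma}\label{lem:direction}
One has
$\int_{S^{n-1}}\|p_\theta-\bar p\|_{L^2(\R)}^2\dd\sigma(\theta)\le Cn^{-5/2}$.
\end{lemma}

\begin{proof}
Let $X'$ be a copy of $X$ and let $\Theta\sim\sigma$, with $X,X',\Theta$
independent. Put $\widetilde X=|X'|\Theta$. Every one-dimensional marginal of
$\widetilde X$ has density $\bar p$. For $Y\in\{X',\widetilde X\}$, the density
of $\inner{X-Y}\theta$ is continuous and, by (d), uniformly bounded. Its value
at zero is $\int p_\theta^2$ or $\int p_\theta\bar p$, respectively. Average
$(2\delta)^{-1}\P(|\inner{X-Y}\theta|\le\delta)$ over $\theta$ and let
$\delta\downarrow0$. By Fubini's theorem and monotone convergence, the limit
is $\beta_n\E|X-Y|^{-1}$, where $\beta_n\le C\sqrt n$ is the density of
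$\Theta_1$ at zero. Therefore
\begin{equation}\label{eq:riesz}
\int\|p_\theta-\bar p\|_{L^2}^2\dd\sigma
=\frac{\beta_n}{\sqrt{2n}}
\Bigl(\E(1+u)^{-1/2}-\E(1+\tilde u)^{-1/2}\Bigr),
\end{equation}
where, with $q'=|X'|^2-n$, $\xi=X\cdot X'$, and
$\tilde\xi=X\cdot\widetilde X$,
\[
u=\frac{q+q'-2\xi}{2n},\qquad \tilde u=\frac{q+q'-2\tilde\xi}{2n}.
\]
Since $\E\xi^2=n$, fact (a) applied to $(X,X')$ gives
$\|\xi\|_{L^{12}}\le C\sqrt n$. The same holds for $\tilde\xi$, which is
distributed as $|X||X'|\Theta_1$. Thus $u$ and $\tilde u$ have $L^{12}$ norms
at most $Cn^{-1/2}$.

Let $R(t)$ be the remainder of the degree-five Taylor polynomial of
$(1+t)^{-1/2}$ at zero. The sixth derivative is positive, and
\[
0\le R(t)\le Ct^6\bigl(1+(1+t)^{-1/2}\bigr),\qquad t>-1.
\]
Hence $\E R(\tilde u)\ge0$. Also $\E R(u)\le Cn^{-3}$, by the Cauchy--Schwarz
inequality and fact (c) for $(X-X')/\sqrt2$. The terms of degree five are
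$O(n^{-5/2})$. It remains to compare $\E u^d$ with $\E\tilde u^d$ for $d\le4$.

Expand these powers into monomials. Those without $\xi$ agree, and those of
odd degree in $\xi$ or $\tilde\xi$ have mean zero by symmetry. With
$\Gamma_i=\E[q^iXX^{\mathsf T}]$,
\[
\E\bigl[q^iq'^j(\xi^2-\tilde\xi^2)\bigr]
=\tr(\Gamma_i\Gamma_j)-\frac1n\tr\Gamma_i\tr\Gamma_j.
\]
This vanishes if $i=0$ or $j=0$, since $\Gamma_0=I$. For $i=j=1$ it lies
between $0$ and $|\Gamma_1|^2$. By (b),
\[
|\Gamma_1|^2=\E\bigl[q\;X\cdot\Gamma_1X\bigr]\le C\sqrt{n\log n}\,|\Gamma_1|,
\]
so $|\Gamma_1|^2\le Cn\log n$.

The only remaining term is $\E[\xi^4-\tilde\xi^4]$. We have
\[
\E\tilde\xi^4=\frac{3(\E|X|^4)^2}{n(n+2)}=3n^2+O(n).
\]
Let $\kappa=\E X^{\otimes4}-\E Z^{\otimes4}$. Then
\[
\E\xi^4=|\E X^{\otimes4}|^2=3n(n+2)+6(\E q^2-2n)+|\kappa|^2.
\]
Fix $i$, and put
$f(x)=\sum_{j,k,l}\kappa_{ijkl}(x_jx_kx_l-3\delta_{jk}x_l)$ and
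$\alpha=\sum_{j,k,l}\kappa_{ijkl}^2$. Then
\[
\E[X_if(X)]=\alpha,\qquad \E f(X)=0,\qquad \E\nabla f(X)=0,\qquad
\E|\nabla^2f(X)|^2=36\alpha.
\]
Two applications of (b) give $\alpha^2\le\E f(X)^2\le C\alpha\log^2n$. Summing
the resulting bound on $\alpha$ over $i$, we get $|\kappa|^2\le Cn\log^2n$.

Thus $\E u^d=\E\tilde u^d$ for $d\le3$, and
$|\E u^4-\E\tilde u^4|\le Cn^{-3}\log^2n$. The lemma follows from
\eqref{eq:riesz}.
\end{proof}

\begin{proposition}\label{prop:expansion}
There is a sequence $\varepsilon_n\to0$, independent of $X$, such that
\[
\int_{S^{n-1}}\bigl\|n(p_\theta-\varphi)-c_X\widehat Q\bigr\|_{L^1}
\dd\sigma(\theta)\le\varepsilon_n.
\]
\end{proposition}

\begin{proof}
By (d), for every $\ell>0$,
\[
\|p_\theta-\bar p\|_{L^1}\le\sqrt{2\ell}\,\|p_\theta-\bar p\|_{L^2}+Ce^{-c\ell}.
\]
Take $\ell$ to be a large multiple of $\log n$. Lemma~\ref{lem:direction} gives
$\int\|p_\theta-\bar p\|_{L^1}\dd\sigma\le Cn^{-5/4}\sqrt{\log n}$. Now apply
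Lemma~\ref{lem:average}.
\end{proof}

\section{Symmetric convex bodies}\label{sec:bodies}

From now on, $K\subset\R^n$ is a symmetric isotropic convex body, $X$ is
uniformly distributed on $K$, and $c_K=c_X$. For a general even log-concave
measure, the coefficient $c_X$ can vanish. The next theorem rules this out for
uniform measures.

\subsection{The radial variance}

\begin{theorem}\label{thm:variance}
For every $n\ge1$ and every symmetric isotropic convex body $K\subset\R^n$,
\[
\Var(|X|^2)\le\frac32\,n.
\]
Equivalently, $\frac14\le c_K\le1$.
\end{theorem}

\begin{proof}
We use the Neumann problem, as in \cite{K09}. Approximating $K$ by smooth
symmetric convex bodies and restoring isotropy, we may assume that
$\partial K$ is smooth. The function $q(x)=|x|^2-n$ has mean zero on $K$. Hence
there is a function $f$, smooth up to the boundary, with $-\Delta f=q$ in $K$
and zero normal derivative on $\partial K$. Reilly's formula gives
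\[
\int_K(\Delta f)^2=\int_K|\nabla^2f|^2
+\int_{\partial K}\mathrm{II}(\nabla f,\nabla f),
\]
where the second fundamental form $\mathrm{II}$ is nonnegative by convexity.
Thus $\E|\nabla^2f(X)|^2\le\E q(X)^2$.

Extend $\nabla f$ from $K$ to a map $u\in C_c^\infty(\R^n;\R^n)$. Because the
density of $X$ is constant, $\E\dv u(X)=-\E q(X)=0$. Integration by parts and
\eqref{eq:stein} give
\[
\E q(X)^2=2\E[X\cdot u(X)]=2\E[X\cdot u(X)-\dv u(X)]
\le2\sqrt{\frac{3n}8}\,\bigl(\E q(X)^2\bigr)^{1/2}.
\]
This is the asserted bound.
\end{proof}

\begin{corollary}\label{cor:kurtosis}
Let $n\ge2$, and let $(\Theta,\Theta')$ be a uniformly random orthonormal pair,
independent of $X$. Then
\[
\E\inner X\Theta^4\le3-\frac3{2(n+2)},
\qquad
\E\bigl[\inner X\Theta^2\inner X{\Theta'}^2\bigr]\le1-\frac1{2(n+2)}.
\]
\end{corollary}

\begin{proof}
The second expectation equals $\E|X|^4/(n(n+2))=1-2c_K/(n+2)$, and the first
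is three times the second.
\end{proof}

\subsection{First-order density asymptotics, interval masses, and total variation}

\begin{theorem}\label{thm:main}
There is a sequence $\varepsilon_n\to0$ such that every symmetric isotropic
convex body $K\subset\R^n$ satisfies
\[
\int_{S^{n-1}}\bigl\|n(p_\theta-\varphi)-c_K\widehat Q\bigr\|_{L^1}
\dd\sigma(\theta)\le\varepsilon_n,
\qquad\text{with}\quad\frac14\le c_K\le1.
\]
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:expansion} and Theorem~\ref{thm:variance}. For
$n<18$, the integrand is bounded by an absolute constant.
\end{proof}

\begin{corollary}\label{cor:consequences}
There is a sequence $\delta_n\to0$ such that, for every symmetric isotropic
convex body $K\subset\R^n$, the following hold for all $\theta$ in a set of
$\sigma$-measure at least $1-\delta_n$.
\begin{enumerate}
\item[(i)] $|n\,\dTV(p_\theta,\varphi)-c_K\widehat C_{\rm TV}|\le\delta_n$.
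\item[(ii)] For every $x\ge0$,
\[
\left|n\int_{-x}^x(p_\theta-\varphi)-c_K\frac{x^3-3x}2\varphi(x)\right|
\le\delta_n.
\]
\item[(iii)] If $n\ge C$, then $\dTV(p_\theta,g)\ge c/n$ for every Gaussian
density $g$ on $\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta_n=\sqrt{\varepsilon_n}$. By Markov's inequality,
$\|n(p_\theta-\varphi)-c_K\widehat Q\|_{L^1}\le\delta_n$ on a set of measure at
least $1-\delta_n$. This gives (i). It also gives (ii), since $\widehat Q$ is
the derivative of $\frac14(x^3-3x)\varphi(x)$.

For (iii), let $g$ have mean $a$ and standard deviation $1+b$. We may assume
that $\dTV(p_\theta,g)\le1/n$. Then $\dTV(g,\varphi)\le C/n$, so
$|a|+|b|\le C/n$ when $n$ is large. Hence
\[
g=\varphi+(a\He_1+b\He_2)\varphi+O(n^{-2})\qquad\text{in }L^1.
\]
Let $d_0$ be the $L^1$ distance from $\widehat Q$ to the span of
$\He_1\varphi$ and $\He_2\varphi$. It is positive by linear independence. We
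obtain $n\|p_\theta-g\|_{L^1}\ge d_0/4-\delta_n-C/n$, which proves (iii).
\end{proof}

Taking $x=1$ in (ii) shows that the Kolmogorov distance is also of order
$n^{-1}$ in these directions. Thus the upper bound of \cite{K26} is sharp in
order for each symmetric isotropic convex body of large dimension.

\subsection{Marginals of higher dimension}

\begin{theorem}\label{thm:m-dim}
Let $1\le m\le n$, let $K\subset\R^n$ be a symmetric isotropic convex body,
and let $U$ be a uniformly random $m$-dimensional subspace. Then
\[
\E_U\,\dTV(p_U,\varphi_U)\ge c\,\frac mn.
\]
Consequently, with the infimum taken over all such bodies,
\begin{equation}\label{eq:minimax}
c\,\frac mn\le\inf_K\ \sup_{\dim U=m}\dTV(p_U,\varphi_U)\le C\,\frac mn.
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi_U$ be the orthogonal projection onto $U$, and put
$\zeta=\frac nm|\pi_Ue|^2$ for a fixed unit vector $e$. The moments of the beta
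distribution give
\[
\E\zeta^k=\prod_{j=0}^{k-1}\frac{1+2j/m}{1+2j/n}.
\]
Hence $\E\zeta=1$, $\Var\zeta\le2/m$, $\E\zeta^3\le15$, and $\E\zeta^4\le105$.
For $0<\eta\le1/30$, define
\[
\Psi(t):=\E\cos\bigl(\eta\sqrt m\,(t\zeta-1)\bigr).
\]
Integrate $\cos(\eta(|x|^2-m)/\sqrt m)$ against $p_U-\varphi_U$ and average
over $U$. This gives
\begin{equation}\label{eq:test}
2\,\E_U\,\dTV(p_U,\varphi_U)\ge\E\Psi(|X|^2/n)-\E\Psi(|Z|^2/n).
\end{equation}
Using $\cos a\ge1-|a|$, $\E\zeta^2\ge1$, and the Cauchy--Schwarz inequality, we
find
\[
-\Psi''(1)=\eta^2m\,\E\bigl[\zeta^2\cos(\eta\sqrt m\,(\zeta-1))\bigr]
\ge\eta^2m\bigl(1-\eta\sqrt{210}\bigr)\ge\frac{\eta^2m}2.
\]
Also $|\Psi'''|\le15\eta^3m^{3/2}$ on $\R$. By Taylor's formula at $t=1$,
\eqref{eq:q-moments}, and Theorem~\ref{thm:variance}, the right-hand side of
\eqref{eq:test} is at least
\[
-\Psi''(1)\frac{c_K}n-C\eta^3\Bigl(\frac mn\Bigr)^{3/2}
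\ge\Bigl(\frac{\eta^2}8-C\eta^3\Bigr)\frac mn.
\]
Choosing $\eta$ to be a small absolute constant proves the lower bounds. The
upper bound in \eqref{eq:minimax} is \eqref{eq:BV} when $m\le n-4$. Otherwise
$m/n\ge1/4$, and it is trivial.
\end{proof}

\begin{remark}
One has $c_K=(n+2)/(n+4)$ for the ball, $c_K=3/5$ for the cube, and
$c_K\to1/2$ for the cross-polytope. So the upper bound $c_K\le1$ is
asymptotically attained, and the best possible lower bound lies between $1/4$
and $1/2$. We do not determine it.

Symmetry cannot be dropped from Theorems~\ref{thm:variance}
and~\ref{thm:main}, since $c_K\to-1$ for the simplex
\cite[Corollary~1.3]{CK}. Whether the lower bound of Theorem~\ref{thm:m-dim}
holds for all nonsymmetric convex bodies is not settled here. The proof uses
symmetry to remove the odd Hermite components in Section~\ref{sec:stein}.
\end{remark}

\end{document}
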